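# Sharp Width Bounds for Model Reduction from Partial Observations with Subspace Priors

Claude

*Autonomous unpublished manuscript*

We study the approximation, by a subspace, of an unknown solution manifold in a real Hilbert space. The available information is a prior set containing the manifold and $m$ linear measurements of its elements, with errors of bounded Euclidean norm. For exact measurements, Herzet, Héas and Drémeau showed that this problem is governed by the Kolmogorov widths of a "posterior" manifold. They bounded these widths from above when the prior is a neighborhood of one finite-dimensional subspace. For the same prior, we compute the largest possible value of every posterior width over all manifolds whose own widths obey prescribed bounds. The formula is explicit, allows noise, and can be smaller than the earlier bound by an arbitrarily large factor. For priors defined by $L$ nested subspaces, we obtain *i)* the exact worst-case value for the best choice of $m$ measurements; *ii)* the worst-case value for any given measurements, within a factor $\sqrt{4L+5}$. After truncation at the prescribed bound on the norm of the solutions, the two exact formulas also give the minimax error of deterministic reduction methods, up to a shift of one in the dimension.

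## 1 Introduction

Model reduction replaces the solution manifold $\mathcal M$ of a parametric partial differential equation, a subset of a Hilbert space $\mathcal H$, by a subspace of small dimension. The best accuracy in dimension $i$ is the Kolmogorov width $\kappa_i(\mathcal M)$. Herzet, Héas and Drémeau [1] asked how much of this accuracy survives when $\mathcal M$ is known only through:

- *i)* a prior manifold $\mathcal M_{\rm prior}\supseteq\mathcal M$;
- *ii)* the projections of the elements of $\mathcal M$ onto an $m$-dimensional observation subspace $W$.

Reduction from incomplete snapshots goes back to the gappy POD of Everson and Sirovich [2]. The worst-case formulation is due to [1], where the relevant quantity is identified as the width of the set $\mathcal M_{\rm post}$ of all states compatible with both sources of information.

The main theorem of [1] concerns exact data and the prior $\{h:\operatorname{dist}(h,V)\le\hat\epsilon\}$, with $\dim V=n$. Let $\lambda_1\ge\dots\ge\lambda_n\ge0$ be the singular values of the projection from $V$ to $W$. If $\mathcal M$ lies within distance $\epsilon$ of a $k$-dimensional subspace $U\subseteq V$, that theorem gives

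$$
\kappa_i(\mathcal M_{\rm post})\le\frac{\epsilon+\hat\epsilon}{\lambda_{n-i+k}}\qquad(k\le i<n),\tag{1}
$$

together with the bounds $\hat\epsilon$ for $i\ge n$ and $\epsilon$ for $i\ge k+\dim W^\perp$. No matching lower bound is proved there. Noise is not treated, and the priors built from several subspaces, which appear in the simulations of [1], are not covered by the theorem. We address three questions.

- *i) What is the optimal form of (1)?* Theorem 1 gives the exact worst-case posterior width for this prior. It covers every $i$, every noise level and every nonincreasing sequence of bounds on $\kappa_k(\mathcal M)$, and it does not assume $U\subseteq V$. For exact data, it implies that the right-hand side of (1) can be replaced by $\epsilon+2\hat\epsilon/\lambda_{n-i+k}$. Thus the width of the target is not amplified by small singular values.
- *ii) What happens for a prior defined by $L$ nested subspaces?* Theorem 2 identifies an optimal observation subspace and its exact worst-case performance. For finite $L$, Theorem 3 evaluates the worst-case performance of any given $W$ within a factor $\sqrt{4L+5}$.
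- *iii) Could a method that does not rely on $\mathcal M_{\rm post}$ do better?* Corollary 2 shows that, in the settings of Theorems 1 and 2, no deterministic method saves more than one dimension in reaching a worst-case error below the prescribed bound on the norm of the solutions.

A neighboring problem, which has received more attention, is the recovery of a single state. For the one-subspace prior, Maday, Patera, Penn and Yano [3] introduced an estimator which Binev et al. [4] proved optimal, with error $\hat\epsilon/\lambda_n$. We use the representation bases of [4], as does [1]. For noisy data, and following Melkman and Micchelli [5], Foucart and Liao determined the optimal recovery error [6]. They extended this result to intersections of two centered ellipsoids [7]. Their tool, the S-procedure, is in general not exact for more than two quadratic constraints, whereas our problem involves up to four. Upper bounds for nested priors appear in [4, 8], and the selection of measurements is studied in [9]; see [10] for a recent survey. In our notation, the recovery errors of [4, 6] for one subspace correspond to the case $i=0$, $\mathcal M=\{0\}$. To our knowledge, (1) has remained the best bound on posterior widths.

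Sections 2 and 3 set up the problem, and Section 4 states and discusses the results. Sections 5 to 7 contain the proofs, with routine verifications deferred to Appendix A. Appendix B lists the main notations.

## 2 Notational Conventions

The space $\mathcal H$ is real, of dimension $D\le\infty$. We write $P_X$ for the orthogonal projector onto a closed subspace $X$, and $B_t$ for the closed ball of radius $t$ centered at $0$. The observation subspace $W$ has finite dimension $m\le D$, and $d=\dim W^\perp$. A "manifold" is any nonempty subset of $\mathcal H$. Its Kolmogorov widths are

$$
\kappa_i(\mathcal X)=\inf_{\dim S\le i}\ \sup_{h\in\mathcal X}\operatorname{dist}(h,S)\in[0,\infty].
$$

We use the following standard facts [11]. First,

$$
\kappa_{k+j}(\mathcal X+\mathcal X')\le\kappa_k(\mathcal X)+\kappa_j(\mathcal X'),\qquad \kappa_k(T\mathcal X)\le\|T\|\,\kappa_k(\mathcal X)
$$

for bounded linear $T$. Second, if $\mathcal X$ lies in a closed subspace, then $S$ may be taken in that subspace. Third, if $\mathcal X\supseteq B_t\cap Z$ with $\dim Z=i+1$, then $\kappa_i(\mathcal X)\ge t$. Indeed, $Z$ contains a vector of norm $t$ orthogonal to any given $S$ with $\dim S\le i$.

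For mutually orthogonal vectors $z_0,\dots,z_i$, possibly zero, we set

$$
\operatorname{ell}(z_0,\dots,z_i)=\Big\{\sum_{k=0}^i\xi_kz_k:\ \xi\in\mathbb R^{i+1},\ |\xi|\le1\Big\},
$$

where $|\cdot|$ is the Euclidean norm. The $k$-th width of this ellipsoid is at most $\max_{l\ge k}\|z_l\|$, and it is zero for $k>i$.

## 3 Worst-case Framework

### 3.1 Records and Posterior Manifold

Fix a noise level $\eta\ge0$. A set $\mathcal Y\subseteq W$ is a *record* of $\mathcal M$ if

$$
P_W\mathcal M\subseteq\mathcal Y+B_\eta\qquad\text{and}\qquad\mathcal Y\subseteq P_W\mathcal M+B_\eta .
$$

This means that every state is observed, possibly many times, with errors of norm at most $\eta$. For $\mathcal M\subseteq\mathcal M_{\rm prior}$ with record $\mathcal Y$, the posterior manifold is

$$
\mathcal M_{\rm post}=\{h\in\mathcal M_{\rm prior}:P_Wh\in\mathcal Y+B_\eta\}.
$$

It is the largest subset of the prior that has $\mathcal Y$ as a record, and $\mathcal Y$ is a record of every set between $\mathcal M$ and $\mathcal M_{\rm post}$. For $\eta=0$ we recover the definition of [1]. By the triangle inequality,

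$$
\mathcal M_{\rm post}\subseteq\mathcal M^+:=\{h\in\mathcal M_{\rm prior}:\|P_W(h-x)\|\le2\eta\text{ for some }x\in\mathcal M\}.\tag{2}
$$

Equality holds for the *full record* $\mathcal Y=P_W\mathcal M+(B_\eta\cap W)$.

### 3.2 Figures of Merit

A *profile* is a nonincreasing sequence $(\epsilon_k)_{k\ge0}$ in $[0,\infty]$. We set $\epsilon_k=\infty$ for $k<0$; in particular, $\epsilon_{i-d}=\infty$ if $d=\infty$. A manifold is *admissible* if

$$
\mathcal M\subseteq\mathcal M_{\rm prior}\qquad\text{and}\qquad\kappa_k(\mathcal M)\le\epsilon_k\ \text{ for all }k .
$$

Every manifold in the prior is admissible for its own sequence of widths. We study the two quantities

$$
\Phi_i=\sup_{\mathcal M,\mathcal Y}\kappa_i(\mathcal M_{\rm post}),\qquad
R_i=\inf_{\mathcal A}\ \sup_{\mathcal M,\mathcal Y}\ \sup_{h\in\mathcal M}\operatorname{dist}(h,\mathcal A(\mathcal Y)).
$$

The suprema run over admissible manifolds and their records. The infimum runs over all maps $\mathcal A$ sending a record to a subspace of dimension at most $i$. Such a map may depend on the prior, on $W$, on $\eta$ and on the profile.

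Thus $\Phi_i$ is the smallest possible bound on the posterior width in terms of these data, and $R_i$ is the minimax error on the true manifold.

### 3.3 Priors and Representation Bases

We consider the two priors of [1, 4]. The first is a degenerate ellipsoid,

$$
\mathcal M_{\rm prior}=\{h:\operatorname{dist}(h,V)\le\hat\epsilon\},\qquad\dim V=n<\infty,\quad 0<\hat\epsilon<\infty.\tag{3}
$$

The second is an intersection of $L$ such sets, with $1\le L\le\infty$:

$$
\mathcal M_{\rm prior}=\bigcap_\ell\{h:\operatorname{dist}(h,V_\ell)\le\hat\epsilon_\ell\},\qquad V_1\subsetneq V_2\subsetneq\cdots,\tag{4}
$$

where $n_\ell=\dim V_\ell<\infty$ and $0<\hat\epsilon_\ell<\infty$.

For (3), let $1\ge\lambda_1\ge\dots\ge\lambda_n\ge0$ be the singular values of $P_W|_V$, zeros included. Let $p$ of them be equal to $1$ and $q$ of them be positive. There are an orthonormal basis $\{v_j\}_{j\le n}$ of $V$ and orthonormal families $\{w_j\}_{j\le q}\subset W$ and $\{\nu_j\}_{p<j\le q}\subset V^\perp$ such that

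$$
w_j=v_j\ \ (j\le p),\qquad w_j=\lambda_jv_j+\sqrt{1-\lambda_j^2}\,\nu_j\ \ (p<j\le q),\qquad v_j\in W^\perp\ \ (j>q).\tag{5}
$$

On the plane spanned by $v_j$ and $\nu_j$ we have $P_W=\langle w_j,\cdot\rangle w_j$. Moreover,

$$
\dim(V^\perp\cap W^\perp)=d-n+p.\tag{6}
$$

These facts are checked in Appendix A.1.

For (4), we fix nested subspaces $E_0\subseteq E_1\subseteq\cdots$ with $\dim E_j=\min(j,D)$ and $E_{n_\ell}=V_\ell$. We set

$$
\omega_j=\min\{\hat\epsilon_\ell:n_\ell\le j\}\quad(j<D),\qquad\omega_j=0\quad(j\ge D),
$$

with $\min\emptyset=\infty$. Then

$$
\operatorname{dist}(h,E_j)\le\omega_j\qquad\text{for all }h\in\mathcal M_{\rm prior}\text{ and all }j.\tag{7}
$$

## 4 Theoretical Analysis

### 4.1 A Single Degenerate Ellipsoid

For $0<\lambda\le1$, let $\tau=\tau(\lambda)=\sqrt{1-\lambda^2}/\lambda$. For $0\le\epsilon<\infty$, define

$$
g(\epsilon,\lambda)=\max\{a+\tau b:\ a^2+b^2\le\epsilon^2,\ 0\le b\le\hat\epsilon\}
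=\begin{cases}\epsilon/\lambda&\text{if }\epsilon\sqrt{1-\lambda^2}\le\hat\epsilon,\\[2pt] \sqrt{\epsilon^2-\hat\epsilon^2}+\tau\hat\epsilon&\text{otherwise,}\end{cases}\tag{8}
$$

$$
F(\epsilon,\lambda)=\Big(\hat\epsilon^2+\big(g(\epsilon,\lambda)+\tau\hat\epsilon+2\eta/\lambda\big)^2\Big)^{1/2}.\tag{9}
$$

We set $F=\infty$ if $\epsilon=\infty$ or $\lambda=0$. The function $F$ is nondecreasing in $\epsilon$ and nonincreasing in $\lambda$. Our main result, proved in Section 5, is the following.

**Theorem 1.** *Let the prior be given by (3). For every $W$, every $\eta\ge0$, every profile and every $0\le i<D$,*

$$
\Phi_i=\min\big(\bar\Phi_i,\ \epsilon_{i-d}+2\eta\big),\qquad
\bar\Phi_i=\begin{cases}\displaystyle\min_{0\le k\le i}F(\epsilon_k,\lambda_{n-i+k})&\text{if }i<n,\\ \hat\epsilon&\text{if }i\ge n.\end{cases}\tag{10}
$$

*When this value is finite, it is attained by an ellipsoid $\mathcal M$ of dimension at most $i+1$ with its full record.*

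The size of $F$ is described by two inequalities, derived in Appendix A.2:

$$
\Big(\epsilon^2+\frac{\hat\epsilon^2+4\eta^2}{\lambda^2}\Big)^{1/2}\le F(\epsilon,\lambda)\le\epsilon+\frac{2(\hat\epsilon+\eta)}{\lambda}.\tag{11}
$$

Poor alignment of $V$ and $W$ therefore amplifies only the thickness of the prior and the noise.

Let us compare with [1]. The hypothesis made there implies admissibility for the profile equal to $\infty$ before index $k$ and to $\epsilon$ from index $k$ on. For $\eta=0$, we have

$$
F(\epsilon,\lambda)\le\frac{\big(\epsilon^2+\hat\epsilon^2+2\epsilon\hat\epsilon\sqrt{1-\lambda^2}\big)^{1/2}}{\lambda}\le\frac{\epsilon+\hat\epsilon}{\lambda}.\tag{12}
$$

Hence (10) implies all three bounds of [1]. The second inequality in (12) is strict for $\epsilon>0$. There are two regimes.

- If $\epsilon\sqrt{1-\lambda^2}\le\hat\epsilon$, the first inequality in (12) is an equality, and the gain over (1) is at most $\sqrt2$. The middle expression already occurs as an intermediate step of the proof in [1], for $U\subseteq V$. Theorem 1 shows that it is optimal and that the inclusion is not needed.
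- Otherwise the gain can be arbitrarily large. Suppose that all singular values equal $\lambda$ and that $\hat\epsilon=\lambda\epsilon$. Then (11) gives the bound $3\epsilon$, while the bound (1) exceeds $\epsilon/\lambda$.

Although it is a worst-case statement, Theorem 1 also describes individual manifolds. Take $\eta=0$, $D=\infty$, a manifold with $0\in\mathcal M\subseteq\mathcal M_{\rm prior}$, and $\epsilon_k=\kappa_k(\mathcal M)$. Then

$$
\tfrac13\,\Phi_{2i}\le\kappa_i(\mathcal M_{\rm post})\le\Phi_i\qquad(2i<n).
$$

Indeed, $\Phi_{2i}\le\epsilon_i+2\hat\epsilon/\lambda_{n-i}$ by (11). On the other hand, $\mathcal M_{\rm post}$ contains both $\mathcal M$ and the posterior manifold of $\{0\}$. The latter has $i$-th width $\hat\epsilon/\lambda_{n-i}$, by Theorem 1 applied to the zero profile.

Under the hypothesis of [1], we can also give the exact answer for each position of $U$.

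**Corollary 1.** *Let the prior be given by (3), let $U$ be a subspace of $V$, and let $0\le\epsilon<\infty$. Consider $\mathcal M=\{h\in\mathcal M_{\rm prior}:\operatorname{dist}(h,U)\le\epsilon\}$ with its full record. Let $\lambda'_1\ge\dots\ge\lambda'_n$ be the singular values of $P_{W\cap U^\perp}|_V$. Put $G_i=F(\epsilon,\lambda'_{n-i})$ for $i<n$ and $G_i=\hat\epsilon$ for $i\ge n$. Then, for $0\le i<D$,*

$$
\kappa_i(\mathcal M_{\rm post})=\begin{cases}G_i&\text{if }i<\dim(U+W^\perp),\\ \min(G_i,\epsilon+2\eta)&\text{otherwise.}\end{cases}
$$

For $k\le i<n$, the singular value $\lambda_{n-i+k}$ of (1) appears when $U$ is spanned by the $k$ best observed directions $v_1,\dots,v_k$. When $U$ is spanned by the $k$ worst observed directions, it is replaced by $\lambda_{n-i}$.

### 4.2 An Intersection of Degenerate Ellipsoids

We now write $\Phi_i(W)$ to show the dependence on the observation subspace. The next two theorems are proved in Section 6.

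**Theorem 2.** *Let the prior be given by (4), with $L\le\infty$. For every $\eta\ge0$, every profile, every finite $m\le D$ and every $0\le i<D$,*

$$
\min_{\dim W=m}\Phi_i(W)=\Omega_i:=\min\Big(\omega_i,\ \min_{0\le k\le i}\sqrt{(\epsilon_k+2\eta)^2+\omega_{m+i-k}^2}\Big).\tag{13}
$$

*The minimum is attained at $W=E_m$, simultaneously for all $i$, all $\eta$ and all profiles.*

In the inner minimum, $k$ dimensions are spent on the observed part of the target and $i-k$ on the first unobserved directions of the prior.

As an example, let $\omega_j=(j+1)^{-\alpha}$ and $\epsilon_k=(k+1)^{-\beta}$ with $\beta>\alpha>0$. Taking $k=\lfloor i/2\rfloor$ for the upper bound and using monotonicity for the lower bound, we find

$$
\Omega_i\asymp\min\big((i+1)^{-\alpha},\ (i+1)^{-\beta}+\eta+(m+i+1)^{-\alpha}\big),
$$

with constants depending only on $\alpha$ and $\beta$. For exact data, a number of measurements of order $i^{\beta/\alpha}$ is therefore necessary and sufficient to guarantee the rate $i^{-\beta}$ of the target.

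For a given $W$ and $L<\infty$, consider the quadratic form

$$
J(h)=\sum_{\ell=1}^L\hat\epsilon_\ell^{-2}\operatorname{dist}(h,V_\ell)^2+\eta^{-2}\|P_Wh\|^2
$$

on $\mathcal H_0=\mathcal H$. If $\eta=0$, we drop the last term and take $\mathcal H_0=W^\perp$. The operator of $J$ is a multiple of the identity on $(V_L+W)^\perp$. It is therefore diagonalized by solving an eigenvalue problem of size at most $n_L+m$.

Let $\mu_0\le\mu_1\le\cdots$ be its eigenvalues, counted from the bottom with multiplicity. Put $\gamma_j=\mu_j^{-1/2}\in(0,\infty]$ for $j<\dim\mathcal H_0$, and $\gamma_j=0$ otherwise.

**Theorem 3.** *Let the prior be given by (4), with $L<\infty$. For every $W$, every $\eta\ge0$, every profile and every $0\le i<D$,*

$$
\Psi_i\le\Phi_i(W)\le\sqrt{4L+5}\;\Psi_i,\qquad\Psi_i:=\min\Big(\omega_i,\ \min_{0\le k\le i}\sqrt{\epsilon_k^2+\gamma_{i-k}^2}\Big).\tag{14}
$$

### 4.3 Arbitrary Reduction Methods

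The posterior manifold need not be admissible, so a method that knows the profile might hope to beat $\Phi_i$. The next result limits what it can gain.

**Corollary 2.** *Let $0\le i<D-1$. For the prior (3) and every $W$,*

$$
\min(\epsilon_0,\Phi_{i+1})\le R_i\le\min(\epsilon_0,\Phi_i).
$$

*For the prior (4),*

$$
\min(\epsilon_0,\Omega_{i+1})\le\inf_{\dim W=m}R_i\le\min(\epsilon_0,\Omega_i).
$$

## 5 Proof of Theorem 1

For $i<n$, the upper bound keeps the poorly observed directions of $V$ and compresses an estimate of the remaining coordinates. The lower bound pairs the $k$-th axis of the target with the singular value $\lambda_{n-i+k}$.

### 5.1 Widths of the Truncated Estimates

Fix $1\le r\le q$, and write $\lambda=\lambda_r$ and $\tau=\tau(\lambda_r)$. Let $V^{(r)}=\operatorname{span}(v_1,\dots,v_r)$ and

$$
T_rh=\sum_{j\le r}\lambda_j^{-1}\langle w_j,h\rangle v_j .
$$

This is a spectral truncation of the estimator of [3, 4]. It satisfies $T_r=T_rP_W$ and $\|T_r\|=1/\lambda$. By (5),

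$$
T_rh-P_{V^{(r)}}h=\sum_{p<j\le r}\tau(\lambda_j)\langle\nu_j,h\rangle v_j .
$$

Since $\tau(\lambda_j)\le\tau$ for $j\le r$, and the $\nu_j$ are orthonormal in $V^\perp$,

$$
\|T_rh-P_{V^{(r)}}h\|\le\tau\operatorname{dist}(h,V).\tag{15}
$$

The next lemma is the main step of the upper bound. As in Weyl's eigenvalue inequalities, it uses the fact that changing a quadratic form in $k$ directions costs at most $k$ dimensions.

**Lemma 1.** *If $\mathcal M$ is contained in the prior (3) and $\kappa_k(\mathcal M)\le\epsilon<\infty$, then $\kappa_k(T_r\mathcal M)\le g(\epsilon,\lambda)$.*

*Proof.* Since $g$ is continuous in $\epsilon$, we may assume that $\mathcal M$ lies within distance $\epsilon$ of a subspace $U\subseteq\mathcal H$ with $\dim U\le k$. If $\epsilon\sqrt{1-\lambda^2}\le\hat\epsilon$, the claim follows from $\|T_r\|=1/\lambda$.

Otherwise, put

$$
a=\sqrt{\epsilon^2-\hat\epsilon^2}>0,\qquad g=a+\tau\hat\epsilon,\qquad c=\frac{\tau}{\hat\epsilon}-\frac1a .
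$$

We have $c>0$, because $\tau a>\hat\epsilon$ is equivalent to $(1-\lambda^2)\epsilon^2>\hat\epsilon^2$. By (15) and the Cauchy–Schwarz inequality, every $x\in\mathcal H$ satisfies

$$
\begin{aligned}
\|T_rx\|^2&\le\big(\|P_Vx\|+\tau\|P_{V^\perp}x\|\big)^2\\
&\le g\Big(\frac{\|P_Vx\|^2}{a}+\frac{\tau}{\hat\epsilon}\|P_{V^\perp}x\|^2\Big)
=g\Big(\frac{\|x\|^2}{a}+c\|P_{V^\perp}x\|^2\Big).
\end{aligned}\tag{16}
$$

Consider the bounded nonnegative quadratic form

$$
Q(x)=\frac{\|P_{U^\perp}x\|^2}{a}+c\|P_{V^\perp}x\|^2 .
$$

On $\mathcal M$ we have $Q\le\epsilon^2/a+c\hat\epsilon^2=g$. On $U^\perp$, inequality (16) reads $\|T_rx\|^2\le g\,Q(x)$.

The form $Q$ is coercive on $U^\perp$. By the Riesz theorem, each $x\in\mathcal H$ therefore has a unique $\Pi x\in U^\perp$ such that $x-\Pi x$ is $Q$-orthogonal to $U^\perp$. The map $\Pi$ is linear and satisfies $Q(\Pi x)\le Q(x)$. It is the identity on $U^\perp$, so $I-\Pi$ has rank at most $k$.

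Let $S_0$ be the range of $T_r(I-\Pi)$. Then $\dim S_0\le k$, and for $x\in\mathcal M$,

$$
\operatorname{dist}(T_rx,S_0)^2\le\|T_r\Pi x\|^2\le g\,Q(\Pi x)\le g\,Q(x)\le g^2.\qquad\square
$$

### 5.2 Computation of the Upper Bounds

Let $\mathcal M$ be admissible, with record $\mathcal Y$. We bound $\kappa_i(\mathcal M_{\rm post})$ by each term of (10).

**The term $F(\epsilon_k,\lambda_{n-i+k})$.** Let $k\le i<n$ and $r=n-i+k$. We may assume $r\le q$ and $\epsilon_k<\infty$, since the term is infinite otherwise. For $S_0\subseteq V^{(r)}$ with $\dim S_0\le k$, set

$$
S=S_0\oplus\operatorname{span}(v_{r+1},\dots,v_n).\tag{17}
$$

Then $\dim S\le k+n-r=i$, and for every $h$,

$$
\operatorname{dist}(h,S)^2=\operatorname{dist}(h,V)^2+\operatorname{dist}(P_{V^{(r)}}h,S_0)^2 .
$$

Let $h\in\mathcal M_{\rm post}$, and choose $y\in\mathcal Y$ with $\|P_Wh-y\|\le\eta$. By (15), $\|P_{V^{(r)}}h-T_ry\|\le\tau\hat\epsilon+\eta/\lambda$. Taking the supremum over $h$ and then the infimum over $S_0$, we obtain

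$$
\kappa_i(\mathcal M_{\rm post})^2\le\hat\epsilon^2+\big(\kappa_k(T_r\mathcal Y)+\tau\hat\epsilon+\eta/\lambda\big)^2.\tag{18}
$$

Now $T_r\mathcal Y\subseteq T_r\mathcal M+B_{\eta/\lambda}$, so Lemma 1 gives $\kappa_k(T_r\mathcal Y)\le g(\epsilon_k,\lambda)+\eta/\lambda$. The right-hand side of (18) is therefore at most $F(\epsilon_k,\lambda_r)^2$.

Note that (17) and (18) do not involve the profile or any sampling of $\mathcal M_{\rm post}$. They only require the approximation of the known set $T_r\mathcal Y$ in dimension $r$.

**The term $\hat\epsilon$.** If $i\ge n$, take $S=V$.

**The term $\epsilon_{i-d}+2\eta$.** For any prior, (2) gives

$$
\kappa_k(P_W\mathcal M_{\rm post})\le\epsilon_k+2\eta.\tag{19}
$$

If $i\ge d$, take $S=S_0\oplus W^\perp$ with $S_0\subseteq W$ and $\dim S_0\le i-d$. Then $\operatorname{dist}(h,S)=\operatorname{dist}(P_Wh,S_0)$, and (19) yields the bound.

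### 5.3 Construction of Extremal Manifolds

We call a finite number $t>0$ *reachable at index $i$* if there are an admissible $\mathcal M$ and a subspace $Z$ of dimension $i+1$ with $B_t\cap Z\subseteq\mathcal M^+$. Using the full record, we then have $\Phi_i\ge t$.

We show that every finite $t>0$ not exceeding the right-hand side of (10) is reachable, with $\mathcal M$ an ellipsoid of dimension at most $i+1$. This will complete the proof, since a zero value in (10) is attained by $\mathcal M=\{0\}$.

#### 5.3.1 Case $i<n$

We construct mutually orthogonal subspaces $Z_0,\dots,Z_i$, each invariant under $P_V$ and $P_W$, and vectors $x_k,h_k\in Z_k\cap\mathcal M_{\rm prior}$ such that

$$
\|x_k\|\le\epsilon_k,\qquad\|P_W(h_k-x_k)\|\le2\eta,\qquad\|h_k\|\ge t.\tag{20}
$$

Fix $k$ and let $j=n-i+k$. There are three cases.

*(a) $\lambda_j=0$.* Take $Z_k=\operatorname{span}(v_j)$, $x_k=0$ and $h_k=tv_j$.

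*(b) $\lambda_j=1$ and $k\le i-d$.* Take $Z_k=\operatorname{span}(v_j)$, $x_k=\min(t,\epsilon_k)v_j$ and $h_k=tv_j$. Then (20) holds because $t\le\epsilon_{i-d}+2\eta\le\epsilon_k+2\eta$.

*(c) All other indices.* If $0<\lambda_j<1$, the vector $\nu_j$ is given by (5). If $\lambda_j=1$ and $k>i-d$, then $n-d<j\le p$. There are at most $d-n+p$ indices of this last kind, so by (6) we can assign orthonormal vectors $\nu_j\in V^\perp\cap W^\perp$ to them.

In both situations, take $Z_k=\operatorname{span}(v_j,\nu_j)$ and write $\tau=\tau(\lambda_j)$. Then $w_j=\lambda_j(v_j+\tau\nu_j)$, and $P_W=\langle w_j,\cdot\rangle w_j$ on $Z_k$.

If $\epsilon_k=\infty$, take $x_k=h_k=tv_j$. Otherwise, let $(a,b)$ attain the maximum $g=g(\epsilon_k,\lambda_j)$ in (8), and set

$$
x_k=av_j+b\nu_j,\qquad h_k=\big(g+\tau\hat\epsilon+2\eta/\lambda_j\big)v_j-\hat\epsilon\,\nu_j .
$$

Both vectors belong to the prior. We have $\|x_k\|\le\epsilon_k$ and $\|h_k\|=F(\epsilon_k,\lambda_j)\ge t$. Finally, $\langle w_j,x_k\rangle=\lambda_jg$ and $\langle w_j,h_k\rangle=\lambda_jg+2\eta$. This proves (20).

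Now let $\mathcal M=\operatorname{ell}(x_0,\dots,x_i)$. For $|\xi|\le1$, put $x=\sum\xi_kx_k$ and $h=\sum\xi_kh_k$. Since the $Z_k$ are orthogonal and invariant,

$$
\operatorname{dist}(x,V)^2=\sum_k\xi_k^2\operatorname{dist}(x_k,V)^2\le\hat\epsilon^2 .
$$

In the same way, $\operatorname{dist}(h,V)\le\hat\epsilon$ and $\|P_W(h-x)\|\le2\eta$. Since the profile is nonincreasing, $\kappa_k(\mathcal M)\le\epsilon_k$ for all $k$.

Thus $\mathcal M$ is admissible and $\mathcal M^+\supseteq\operatorname{ell}(h_0,\dots,h_i)$. The last ellipsoid contains the ball of radius $t$ of its $(i+1)$-dimensional span, so $t$ is reachable.

#### 5.3.2 Case $i\ge n$

Here $t\le\hat\epsilon$, so $B_t\subseteq\mathcal M_{\rm prior}$. If $i<d$, take $\mathcal M=\{0\}$. Then $\mathcal M^+\supseteq B_t\cap W^\perp$, and $\dim W^\perp\ge i+1$.

If $i\ge d$, choose $W_0\subseteq W$ of dimension $i-d+1$. This is possible because $i<D=m+d$. Let $\rho=\min(t,\epsilon_{i-d})$ and $\mathcal M=B_\rho\cap W_0$. The widths of $\mathcal M$ are at most $\epsilon_{i-d}$ up to index $i-d$ and vanish afterwards, so $\mathcal M$ is admissible. Since $t-\rho\le2\eta$, we have $\mathcal M^+\supseteq B_t\cap(W_0\oplus W^\perp)$, and this subspace has dimension $i+1$.

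Theorem 1 is proved. $\square$

## 6 Proofs of Theorems 2 and 3

With several prior subspaces, there is in general no decomposition into invariant planes. We use instead an ellipsoid that the measurements cannot detect, and we rotate the target so that the two add up without cancellation.

### 6.1 Alignment of the Target

**Lemma 2.** *Let the prior be given by (4). Let $0\le i<D$, let $t$ be finite with $0<t\le\omega_i$, and let $0\le\sigma\le2\eta$. Suppose that $z_0,\dots,z_i$ are mutually orthogonal, that*

$$
\operatorname{ell}(z_0,\dots,z_i)\subseteq\{z\in\mathcal M_{\rm prior}:\|P_Wz\|\le\sigma\},
$$

*and that $(\epsilon_k+2\eta-\sigma)^2+\|z_k\|^2\ge t^2$ for $0\le k\le i$. Then $t$ is reachable at index $i$.*

*Proof.* Write $z(\xi)=\sum\xi_kz_k$. Let $\mathbf A$ and $\mathbf C$ be the diagonal matrices with entries

$$
a_k=\min(t,\epsilon_k+2\eta-\sigma),\qquad c_k=\min(t,\epsilon_k).
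$$

Then $\|\mathbf A-\mathbf C\|\le2\eta-\sigma$. A polar decomposition (Appendix A.3) provides a linear isometry $O:\mathbb R^{i+1}\to E_{i+1}$ such that

$$
\langle O\mathbf A\xi,z(\xi)\rangle\ge0\qquad\text{for all }\xi.\tag{21}
$$

Define $x(\xi)=O\mathbf C\xi$, $h(\xi)=O\mathbf A\xi+z(\xi)$ and $\mathcal M=\{x(\xi):|\xi|\le1\}$.

The constraints of the prior fall into two groups. If $n_\ell\le i$, then $t\le\omega_i\le\hat\epsilon_\ell$, so the $\ell$-th constraint holds on all of $B_t$. If $n_\ell>i$, then $E_{i+1}\subseteq V_\ell$, so the $\ell$-th constraint is invariant under translation by $E_{i+1}$. In particular, $\mathcal M\subseteq B_t\cap E_{i+1}\subseteq\mathcal M_{\rm prior}$. Moreover, $\mathcal M$ is an ellipsoid with nonincreasing semi-axes $c_k\le\epsilon_k$, so it is admissible.

By (21),

$$
\|h(\xi)\|^2\ge\sum_k\big(a_k^2+\|z_k\|^2\big)\xi_k^2\ge t^2|\xi|^2 .
$$

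Hence the range $Z$ of $h(\cdot)$ has dimension $i+1$, and each point of $B_t\cap Z$ equals $h(\xi)$ for some $|\xi|\le1$.

Such a point satisfies the first group of constraints because its norm is at most $t$. It satisfies the second group because $z(\xi)$ does. Finally,

$$
\|P_W(h(\xi)-x(\xi))\|\le\|\mathbf A-\mathbf C\|+\sigma\le2\eta .
$$

Therefore $B_t\cap Z\subseteq\mathcal M^+$. $\square$

### 6.2 Proof of Theorem 2

*Upper bound.* By (7), $\Phi_i(W)\le\omega_i$ for every $W$. Now let $W=E_m$ and $k\le i$. For $S_0\subseteq W$ with $\dim S_0\le k$, put $S=S_0\oplus(E_{m+i-k}\cap W^\perp)$. Then $\dim S\le i$ and

$$
\operatorname{dist}(h,S)^2=\operatorname{dist}(P_Wh,S_0)^2+\operatorname{dist}(h,E_{m+i-k})^2 .
$$

Together with (19) and (7), this gives $\Phi_i(E_m)\le\Omega_i$.

*Lower bound.* Let $W$ be any subspace of dimension $m$, and let $t$ be finite with $0<t\le\Omega_i$. If $m+j<D$, then $\dim(E_{m+j+1}\cap W^\perp)\ge j+1$. We can therefore choose, successively, orthonormal vectors

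$$
\zeta_j\in E_{m+j+1}\cap W^\perp\qquad(0\le j\le i,\ m+j<D).
$$

Set $z_{i-j}=\min(t,\omega_{m+j})\zeta_j$ for these $j$, and $z_{i-j}=0$ for the remaining $j\le i$. In all cases $\|z_k\|=\min(t,\omega_{m+i-k})$.

Fix a level $\ell$. If $m+j<n_\ell$, then $z_{i-j}\in V_\ell$. If $m+j\ge n_\ell$, then $\|z_{i-j}\|\le\hat\epsilon_\ell$. By orthogonality, every point of $\operatorname{ell}(z_0,\dots,z_i)$ is within $\hat\epsilon_\ell$ of $V_\ell$. This ellipsoid is thus contained in $\mathcal M_{\rm prior}\cap W^\perp$.

Since $t\le\Omega_i$, we also have $t\le\omega_i$ and $(\epsilon_k+2\eta)^2+\|z_k\|^2\ge t^2$. Lemma 2 with $\sigma=0$ shows that $t$ is reachable. Hence $\Phi_i(W)\ge\Omega_i$. $\square$

### 6.3 Proof of Theorem 3

Let $\mathcal E=\{z\in\mathcal H_0:J(z)\le1\}$ and $\mathcal K=\{z\in\mathcal M_{\rm prior}:\|P_Wz\|\le\eta\}$. The set $\mathcal K$ consists of the points of $\mathcal H_0$ at which each term of $J$ is at most $1$. Therefore

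$$
\mathcal E\subseteq\mathcal K\subseteq\sqrt{L+1}\,\mathcal E .
$$

Let $\zeta_j$ now denote orthonormal eigenvectors for the eigenvalues $\mu_j$. Approximation by $\operatorname{span}(\zeta_0,\dots,\zeta_{j-1})$, or by $\mathcal H_0$ if $j\ge\dim\mathcal H_0$, gives $\kappa_j(\mathcal E)\le\gamma_j$.

*Upper bound.* The prior is convex and symmetric, so (2) implies $\mathcal M_{\rm post}\subseteq\mathcal M+2\mathcal K$. For every $k\le i$, it follows that

$$
\kappa_i(\mathcal M_{\rm post})\le\epsilon_k+2\sqrt{L+1}\,\gamma_{i-k}\le\sqrt{4L+5}\,\sqrt{\epsilon_k^2+\gamma_{i-k}^2}.
$$

We also have $\kappa_i(\mathcal M_{\rm post})\le\omega_i$ by (7).

*Lower bound.* Let $t$ be finite with $0<t\le\Psi_i$. For $0\le j\le i$, set $z_{i-j}=\min(t,\gamma_j)\zeta_j$ if $j<\dim\mathcal H_0$, and $z_{i-j}=0$ otherwise. Then $\operatorname{ell}(z_0,\dots,z_i)\subseteq\mathcal E\subseteq\mathcal K$ and $\epsilon_k^2+\|z_k\|^2\ge t^2$. Lemma 2 with $\sigma=\eta$ shows that $t$ is reachable. $\square$

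## 7 Proofs of the Corollaries

### 7.1 Proof of Corollary 1

Let $k=\dim U$, $\mathcal H'=U^\perp$, $V'=V\cap U^\perp$ and $W'=W\cap U^\perp$. Then $\mathcal M=U\oplus\mathcal N$, where

$$
\mathcal N=\{x\in\mathcal H':\|x\|\le\epsilon,\ \operatorname{dist}(x,V')\le\hat\epsilon\}.
$$

The space $W'$ is the orthogonal complement of $P_WU$ in $W$. Hence $\min_{u\in U}\|P_W(z-u)\|=\|P_{W'}z\|$ for every $z$. By the equality case of (2), it follows that

$$
\mathcal M_{\rm post}=U\oplus\mathcal N^+,
$$

where $\mathcal N^+$ is formed in $\mathcal H'$ with the subspaces $V'$ and $W'$.

A subspace that approximates $U\oplus\mathcal N^+$ with finite error must contain $U$. For $i<k$, the width is therefore infinite. This agrees with the statement, since then $\lambda'_{n-i}=0$ and $i<\dim(U+W^\perp)$. For $i\ge k$, we get $\kappa_i(\mathcal M_{\rm post})=\kappa_{i-k}(\mathcal N^+)$.

In $\mathcal H'$, the set $\mathcal N$ is the largest admissible manifold for the constant profile $\epsilon$. So $\kappa_{i-k}(\mathcal N^+)$ is given by Theorem 1 at index $i-k$, with the following data:

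- the prior subspace $V'$ has dimension $n-k$;
- the singular values are $\lambda'_1,\dots,\lambda'_{n-k}$;
- the codimension of $W'$ in $\mathcal H'$ is $\dim(U+W^\perp)-k$.

Since $F$ is nonincreasing in $\lambda$, the inner minimum of (10) equals $F(\epsilon,\lambda'_{n-i})$ when $i<n$. This gives the stated formula. $\square$

### 7.2 Proof of Corollary 2

Any subspace approximates an admissible manifold within $\kappa_0(\mathcal M)\le\epsilon_0$. Moreover, $\mathcal M_{\rm post}$ is determined by the record and contains $\mathcal M$. Choosing a nearly optimal subspace for it gives $R_i\le\Phi_i$. This proves the upper bounds.

For the lower bounds, consider the shifted profile $\epsilon'_k=\epsilon_{k+1}$, $k\ge0$. Formula (10) for this profile at index $i$ is at least formula (10) for the original profile at index $i+1$. Indeed:

- if $i+1<n$, each term of the inner minimum for the shifted profile occurs in the inner minimum for the original one;
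- if $i+1\ge n$, we use $F\ge\hat\epsilon$;
- in both cases, $\epsilon'_{i-d}\ge\epsilon_{i+1-d}$.

The same comparison holds for (13), because $\omega_i\ge\omega_{i+1}$.

Fix $W$, and let $t>0$ be finite and at most the claimed lower bound. By Section 5.3 or Section 6.2, $t$ is reachable at index $i$ for the shifted profile. Let $\mathcal M$ and $Z$ be the corresponding manifold and subspace, and let $\mathcal Y$ be the full record of $\mathcal M$.

Given a method $\mathcal A$, choose $h\in Z$ with $\|h\|=t$ and $h\perp\mathcal A(\mathcal Y)$. Since $h\in\mathcal M_{\rm post}$, the set $\mathcal M\cup\{h\}$ lies in the prior and has $\mathcal Y$ as a record. It is admissible for the original profile, because

$$
\kappa_0(\mathcal M\cup\{h\})\le\max(\epsilon_1,t)\le\epsilon_0,\qquad\kappa_{k+1}(\mathcal M\cup\{h\})\le\kappa_k(\mathcal M)\le\epsilon_{k+1}.
$$

The error of $\mathcal A$ on this manifold is at least $t$. $\square$

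## 8 Conclusions

For a prior given by one degenerate ellipsoid, we have replaced the upper bound of [1] by the exact worst-case posterior width, for every profile and every noise level. The formula shows that small singular values amplify the prior thickness and the noise, but not the widths of the target. For nested priors, observing the first $m$ directions of the hierarchy is optimal in the worst case, and its performance has a closed form.

Two problems remain open. For a prescribed $W$ and $L>1$, Theorem 3 determines $\Phi_i(W)$ only up to the factor $\sqrt{4L+5}$. Also, the subspace (17) still requires the solution of a finite-dimensional width problem, whose computational cost we have not studied.

## Appendix A. Technical Details

### A.1 The Representation Bases

The singular value decomposition of $P_W|_V$ gives an orthonormal basis $\{v_j\}$ of $V$ and orthonormal vectors $w_1,\dots,w_q\in W$. They satisfy $P_Wv_j=\lambda_jw_j$ and $P_Vw_j=\lambda_jv_j$ for $j\le q$, and $P_Wv_j=0$ for $j>q$. Consequently,

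$$
\langle P_{V^\perp}w_j,P_{V^\perp}w_l\rangle=(1-\lambda_j^2)\delta_{jl}.
$$

Thus $w_j=v_j$ for $j\le p$, and the vectors $\nu_j=P_{V^\perp}w_j/\sqrt{1-\lambda_j^2}$, $p<j\le q$, are orthonormal. This is (5).

The operators $P_W$ and $\langle w_j,\cdot\rangle w_j$ agree on $v_j$ and on $w_j$, hence on their span. Finally, $V\cap W=\operatorname{span}(v_1,\dots,v_p)$. So $\dim(V+W)=n+m-p$, which gives (6).

### A.2 Properties of $g$ and $F$

The function $b\mapsto\sqrt{\epsilon^2-b^2}+\tau b$ is concave on $[0,\epsilon]$. Its maximum is $\epsilon/\lambda$, attained at $b=\epsilon\sqrt{1-\lambda^2}$. Imposing $b\le\hat\epsilon$ gives the two cases of (8), which agree at their common boundary. In particular, $g$ is continuous in $\epsilon$.

The definition of $g$ as a maximum gives the monotonicity of $g$ and $F$, as well as

$$
\epsilon\le g\le\min(\epsilon/\lambda,\ \epsilon+\tau\hat\epsilon).
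$$

Since $1+\tau^2=\lambda^{-2}$, the bound $g\ge\epsilon$ yields the left-hand side of (11). The bound $g\le\epsilon+\tau\hat\epsilon$ and the triangle inequality yield

$$
F\le\epsilon+2\eta/\lambda+\hat\epsilon\sqrt{1+4\tau^2}\le\epsilon+2(\hat\epsilon+\eta)/\lambda .
$$

For $\eta=0$, inserting $g\le\epsilon/\lambda$ into (9) gives (12).

### A.3 Existence of the Isometry in (21)

Assume first that $\mathbf A$ is invertible. The map $\xi\mapsto P_{E_{i+1}}z(\mathbf A^{-1}\xi)$ acts between two spaces of dimension $i+1$. It therefore has a polar decomposition $O\mathbf P$, where $O$ is an isometry onto $E_{i+1}$ and $\mathbf P$ is positive semidefinite. Then $P_{E_{i+1}}z(\xi)=O\mathbf P\mathbf A\xi$, and

$$
\langle O\mathbf A\xi,z(\xi)\rangle=(\mathbf A\xi)^{\top}\mathbf P(\mathbf A\xi)\ge0 .
$$

In general, apply this argument to $\mathbf A+\delta\mathbf I$ and let $\delta\downarrow0$. The set of linear isometries from $\mathbb R^{i+1}$ to $E_{i+1}$ is compact, and any limit point satisfies (21).

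## Appendix B. Summary of Notations

| Symbol | Meaning |
|---|---|
| $D,\ m,\ d$ | dimensions of $\mathcal H$, $W$ and $W^\perp$ |
| $\eta,\ \mathcal Y$ | noise level and record |
| $\epsilon_k$ | prescribed bound on $\kappa_k(\mathcal M)$ |
| $\hat\epsilon,\ \lambda_j$ | thickness of the prior (3) and singular values of the projection from $V$ to $W$ |
| $E_j,\ \omega_j$ | completed hierarchy of the prior (4) and its accuracies |
| $\mathcal M^+$ | posterior manifold for the full record, see (2) |
| $\Phi_i,\ R_i$ | worst-case posterior width and minimax error |
| $\Omega_i,\ \Psi_i$ | the expressions (13) and (14) |
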